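\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label=\roman*)}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sm}{\mathrm{S}^-}
\newcommand{\Sp}{\mathrm{S}^+}
\newcommand{\Sc}{\mathrm{S}_c}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}

\title{On the Uniqueness of Stable Self-Oscillations in\\ Lag Chains of Any Order with Symmetric Saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continuous-time series connection of $n\geq 3$ first order lags, one of which may be an integrator, is studied under negative feedback through a symmetric saturation. For every gain above the critical gain, the loop is shown to have exactly one stable periodic orbit. This orbit is exponentially stable and attracts an open set of initial states of full Lebesgue measure. Below the critical gain, almost every solution tends to the origin. The order and the time constants are arbitrary.

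The proof uses total positivity. Every self-oscillation of the loop is periodically monotone and traces a strictly convex contour in the phase plane. This shape, together with two inequalities for the step response, bounds the acceleration at which the output leaves saturation. The bound yields a contraction of the second compound of the monodromy matrix.
\end{abstract}

\section{Introduction}
A feedback loop that saturates often settles into an oscillation that needs no external forcing. In a servo with a limited actuator this is a fault, while in a phase-shift oscillator or a genetic clock it is the intended function. For planar systems, the theorems of Poincar\'e--Bendixson and Li\'enard show when such an oscillation exists and when it is unique. In higher dimensions there are several substitutes for the first theorem, but few for the second. In practice one relies on the describing function method \cite{khalil}, which replaces the waveform by a sinusoid and is only an approximation.

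For a Lur'e system with impulse response $g$ and static non-linearity $\psi$, self-oscillations are the non-constant periodic solutions of
\begin{equation*}
y=-g\ast\psi(y).
\end{equation*}
Grussler \cite{grussler} proposed to study this fixed-point problem on the set of \emph{periodically monotone} signals, which have a single peak per period. He showed that a periodic discrete-time kernel $g$ preserves this set exactly when $(\Delta g,g)$ is a positively oriented convex contour (see \cite{ruscheweyh} for continuous time). This approach has led to existence results and bounds for discrete-time relay loops \cite{tong1,tong2}. Invariance of a signal set, however, does not tell how many oscillations there are, or whether the loop converges to one of them.

The present work settles convergence and the number of stable oscillations for the continuous-time loop
\begin{equation}\label{eq:G}
G(s)=\frac{a_2\cdots a_n}{(s+a_1)\cdots(s+a_n)},\qquad \psi(y)=K\sat(y),
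\end{equation}
where $n\geq3$, $0\leq a_1\leq\dots\leq a_n$, $a_2>0$, $K>0$ and $\sat(y):=\max\{-1,\min\{1,y\}\}$. Let $K_c$ be the gain at which the linearized loop loses stability. The describing function predicts no oscillation for $K<K_c$, and a stable oscillation near the first phase crossover frequency for $K>K_c$. Our main result, Theorem~\ref{thm:main}, proves the qualitative part of this prediction:
\begin{quote}
\emph{For every $K>K_c$, the loop \eqref{eq:G} has an exponentially stable periodic orbit that attracts almost every initial state, and any other periodic orbit is unstable. For $K<K_c$, almost every solution tends to the origin.}
\end{quote}

This goes beyond earlier work in three respects. Firstly, the theory of monotone cyclic feedback systems and of cones of rank two provides periodic orbits \cite{htw,ivanov}, a Poincar\'e--Bendixson theorem \cite{mps,sanchez,weiss} and generic convergence \cite{feng}, but leaves open how many stable orbits there are. Secondly, the closest uniqueness theorems treat a third order chain with a step non-linearity \cite{hastings}, loops with a step function in every stage \cite{glass,farcot}, and scalar delay equations or rings of identical stages \cite{cao,garab}. For saturation, global stability can be certified for a given plant by solving matrix inequalities, as done in \cite{salinas} for a piecewise linear Goodwin oscillator. We know of no earlier theorem that covers \eqref{eq:G} for all orders, time constants and gains above $K_c$. Some assumption on the plant is needed, since saturated systems of order three can have several attractors \cite{llibre}. Thirdly, we show that every self-oscillation of \eqref{eq:G} itself satisfies the convex contour condition that \cite{grussler} imposes on kernels. Such convexity has been observed numerically and semi-analytically in three-variable Goodwin models \cite{yamada}. Here it is the basis of the stability proof.

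The paper is organized as follows. Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:var} collects the variation bounding properties of the loop. Section~\ref{sec:contour} determines the shape of the self-oscillations, and Section~\ref{sec:main} derives stability and uniqueness. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:conc}. The stability argument is given in the main text, and the remaining proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
We write $(i:j):=\{i,\dots,j\}$, $e_i$ for the unit vectors and $\one$ for the vector of ones. Inequalities between vectors or matrices are entrywise. The \emph{$r$-th multiplicative compound} $X_{[r]}$ consists of the $r$-minors of $X$ in lexicographic order. It satisfies $(XY)_{[r]}=X_{[r]}Y_{[r]}$. If $X$ has the eigenvalues $\mu_1,\dots,\mu_n$, then $X_{[2]}$ has the eigenvalues $\mu_i\mu_j$, $i<j$. For $u,\tilde u\in\R^n$, we set
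\[
u\wedge\tilde u:=\begin{bmatrix}u&\tilde u\end{bmatrix}_{[2]}=(u_i\tilde u_j-u_j\tilde u_i)_{i<j},
\]
so that $Xu\wedge X\tilde u=X_{[2]}(u\wedge\tilde u)$. A matrix is \emph{Metzler} if its off-diagonal entries are nonnegative.

\subsection{Saturated Lur'e Systems}
The assumptions stated after \eqref{eq:G} hold throughout. Any other positive numerator or saturation level can be absorbed into $K$ and the scale of $y$. We use the minimal realization
\begin{equation}\label{eq:sys}
\dot x_1=-a_1x_1-K\sat(x_n),\qquad \dot x_i=a_i(x_{i-1}-x_i),\quad i\in(2:n),
\end{equation}
abbreviated as $\dot x=f(x)=Ax-Kb\sat(cx)$ with $b=e_1$ and $c=e_n^{\mathsf T}$. Note that $A\one=-a_1b$ and that the origin is the only equilibrium. The flow is denoted by $\varphi_t$, and
\[
y:=x_n,\qquad z:=\dot x,\qquad v:=\dot y=z_n,\qquad A_K:=A-Kbc .
\]
The difference of two solutions of \eqref{eq:sys} solves
\begin{equation}\label{eq:lin}
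\dot\zeta=(A-k(t)bc)\zeta,\qquad 0\leq k(t)\leq K,
\end{equation}
where the \emph{secant gain} $k$ is the difference quotient of $K\sat$ between the two outputs, taken as $K$ where they agree. The velocity $z$ solves \eqref{eq:lin} with the \emph{tangent gain}, which is $K$ if $|y(t)|<1$ and $0$ otherwise. The following facts are proven in Appendix~\ref{app:basic}.

\begin{lem}\label{lem:basic}
For \eqref{eq:sys}, the following hold:
\begin{enumerate}
\item Every bounded set lies in a compact forward invariant set.
\item The flow is $C^1$, and $D\varphi_t$ is the transition matrix of \eqref{eq:lin} with the tangent gain.
\item For each compact forward invariant set $\cK$, there are $T_0,\delta>0$ such that every secant or tangent gain of solutions in $\cK$ is at least $\delta$ on some subinterval of $[0,T_0]$ of length $\delta$.
\end{enumerate}
\end{lem}

\section{Variation Bounding Properties}\label{sec:var}
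We count sign changes in two ways: along the chain at a fixed time, and over one period at a fixed stage.

\subsection{Variation Bounding}
\begin{defn}[Variation]
For $u\in\R^n$, $\Sm[u]$ is the number of sign changes after deleting all zeros, and $\Sp[u]$ is the largest number obtainable by replacing each zero with $\pm1$. We set
\[
\cC:=\{u:\Sm[u]\leq1\},\qquad \cC^\circ:=\{u:\Sp[u]\leq1\}.
\]
\end{defn}
The cone $\cC$ is closed, and $\cC^\circ\subset\cC$ is open. We use the following classical facts (see \cite[Chapter~5]{karlin} and \cite[Proposition~1]{grussler}).

\begin{prop}\label{prop:tp}
Let $X\in\R^{n\times n}$ be invertible and $u,\tilde u\in\R^n$.
\begin{enumerate}
\item If $X_{[2]}\geq0$, then $X\cC\subset\cC$. If $X_{[2]}>0$, then $X(\cC\setminus\{0\})\subset\cC^\circ$.
\item If all minors of $X$ are nonnegative, then $\Sm[Xu]\leq\Sm[u]$.
\item If $u\wedge\tilde u>0$, then the span of $u,\tilde u$ lies in $\cC^\circ\cup\{0\}$, and its orthogonal complement meets $\cC$ only in $0$.
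\end{enumerate}
\end{prop}

The exponential of a bidiagonal Metzler matrix has only nonnegative minors \cite{schwarz}. Treating a constant input as an additional first state therefore gives:

\begin{lem}\label{lem:open}
If $\dot\zeta=A\zeta+\epsilon\mu b$ with constants $\epsilon\in\{-1,1\}$ and $\mu\geq0$, then $\Sm[(\epsilon,\zeta(t))]$ is non-increasing in $t$.
\end{lem}

The closed loop is $2$-positive in the sense of \cite{weiss}. We need this in the following form, which is proven in Appendix~\ref{app:closed}.

\begin{lem}\label{lem:closed}
Let $\Phi(t)$, $t\geq0$, be the transition matrix of \eqref{eq:lin}.
\begin{enumerate}
\item $\Phi(t)_{[2]}\geq0$, and $\Phi(t)_{[2]}>0$ if $k$ has a positive lower bound on some subinterval of $[0,t]$.
\item In Lemma~\ref{lem:basic}~iii), all matrices $\Phi(T_0)$ lie in one compact set $\cM$ of invertible matrices with positive second compound.
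\item There is a $K_c>0$ such that $A_K$ is Hurwitz for $K<K_c$. For $K>K_c$, $A_K$ has an eigenvalue $\nu$ with $\operatorname{Re}\nu>0$ whose left eigenvector $w$ satisfies $\operatorname{Re}w\wedge\operatorname{Im}w>0$. In particular, $wu\neq0$ for all $u\in\cC\setminus\{0\}$.
\end{enumerate}
\end{lem}

Thus, the closed set $\cS:=\{x:f(x)\in\cC\}$ is forward invariant.

\begin{defn}[Slow Self-Oscillation]
A \emph{self-oscillation} is a non-constant periodic solution of \eqref{eq:sys}. It is \emph{slow} if it lies in $\cS$.
\end{defn}

\subsection{Cyclic Variation}
For a periodic function $h$, the \emph{cyclic variation} $\Sc[h]$ is the supremum of the number of sign changes in $(h(t_1),\dots,h(t_m),h(t_1))$ over all $t_1<\dots<t_m$ within one period. A lag cannot increase it, and a double zero at the output of two lags forces a strict decrease. The precise statement is proven in Appendix~\ref{app:rolle}.

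\begin{lem}\label{lem:rolle}
Let $h_0,h_1,h_2$ have a common period, with $h_1,h_2$ Lipschitz. For $i=1,2$, let $h_{i-1}$ equal a positive multiple of $\dot h_i+r_ih_i$ almost everywhere, where $r_i\in\R$.
\begin{enumerate}
\item $\Sc[h_{i-1}]\geq\Sc[h_i]$. This uses only the relation between $h_{i-1}$ and $h_i$.
\item If $h_2\not\equiv0$, $\Sc[h_2]<\infty$ and $h_1,h_2$ have a common zero, then $\Sc[h_0]>\Sc[h_2]$.
\end{enumerate}
\end{lem}

\section{Convex Contours}\label{sec:contour}
Our first result describes the waveform of any self-oscillation, slow or not, through consecutive $2$-minors.

\begin{thm}\label{thm:shape}
Let $x$ be a self-oscillation of \eqref{eq:sys} with least period $2L$. Then:
\begin{enumerate}
\item $v$ has exactly two zeros per period, both simple, and $x(t+L)=-x(t)$.
\item $x_{i-1}z_i-x_iz_{i-1}>0$ at all times, for $i\in(2:n)$.
\item $z_{i-1}\dot z_i-z_i\dot z_{i-1}>0$ at all times, for $i\in(3:n)$.
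\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:shape}. Item~i) says that $y$ is periodically monotone and half-wave symmetric. It follows the planar projection argument of \cite{mps}. Item~iii) with $i=n$ reads
\begin{equation}\label{eq:convex}
\dot v^2-v\ddot v>0 .
\end{equation}
Hence $(\dot y,y)$ is a strictly convex contour, and $\dot v/v$ decreases between consecutive zeros of $v$. Inequality \eqref{eq:convex} is the continuous-time form of the kernel inequality in \cite[Theorem~3]{grussler}.

\section{Stability and Uniqueness of Self-Oscillations}\label{sec:main}
While the output is saturated, the loop is open. We will show that the stability of a slow self-oscillation follows from one inequality, which compares the output at the end of such an interval with the open-loop step response.

\subsection{Step Response Inequalities}
For $t>0$, let $g(t):=ce^{At}b>0$ and
\[
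F(t):=\int_0^tg,\qquad \rho(t):=\frac{g(t)}{F(t)},\qquad R(t):=ce^{At}\one=1-a_1F(t),\qquad I(t):=\int_0^tR .
\]

\begin{lem}\label{lem:step}
On $(0,\infty)$, the following hold:
\begin{enumerate}
\item $\rho$ is convex.
\item $I\dot\rho+\rho<0$.
\end{enumerate}
\end{lem}

The proof is in Appendix~\ref{app:step}. Item~i) comes from a maximum principle for the impulse responses of the compound systems \cite{gs} of $G(s)/s$.

\subsection{Leaving Saturation}
Let $K\neq K_c$, and let $x$ be a slow self-oscillation with least period $2L$. It cannot satisfy $|y|\leq1$ throughout: for $K<K_c$ it would decay, and for $K>K_c$ the non-zero quantity $|wz(t)|$ would grow exponentially. By Theorem~\ref{thm:shape}~i), we can therefore shift time so that, for some $0<t_\ast<T<L$,
\[
y(0)=y(T)=-1,\qquad y<-1\text{ on }(0,T),\qquad |y|<1\text{ on }(T,L),\qquad v>0\text{ on }(t_\ast,t_\ast+L).
\]
Lemma~\ref{lem:closed}~i) and periodicity give $z(t)\in\cC^\circ$ for all $t$. At the minimum $t_\ast$ we have $z_n=0$ and $z_{n-1}=\dot v/a_n>0$, which forces $z_1,\dots,z_{n-1}>0$. Since $\dot z=Az$ on $[0,T]$, it follows that
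\begin{equation}\label{eq:signs}
z(T)>0,\qquad z_1(0)>0>z_n(0),\qquad \int_0^Tv=0 .
\end{equation}

\begin{prop}\label{prop:exit}
In this setting, $\dot v(T)/v(T)<\rho(T)$.
\end{prop}

\begin{proof}
\emph{Step 1: The state on entering saturation.} We claim that
\begin{equation}\label{eq:entry}
\Sm[(1,\,z(0)+\lambda\one)]\leq1\qquad\text{for all }0<\lambda\leq v(T).
\end{equation}
In this step, $z_i$ and $\dot z_i$ are evaluated at $t=0$. By \eqref{eq:signs} and $z\in\cC^\circ$, the negative entries of $z$ form a block $(j:n)$ with $j\geq2$. On this block, $q_i:=\dot z_i/z_i$ increases with $i$ by Theorem~\ref{thm:shape}~iii), and $z_i-z_{i-1}=q_i|z_i|/a_i$. So once the entries of the block start to rise, they keep rising.

If \eqref{eq:entry} fails, then $z_i<-\lambda<z_l$ for some $i<l$. Hence $q_n>0$ and $z_n>-\lambda$, which gives $|v(0)|<v(T)$. On the other hand, $\dot v(L)/v(L)=q_n>0$ by symmetry. Since $\dot v/v$ decreases on $[T,L]$ by \eqref{eq:convex}, $v$ increases there. Thus $v(T)<v(L)=|v(0)|$, a contradiction.

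\emph{Step 2: A comparison signal.} For $\sigma\in[0,T)$, put $S:=T-\sigma$ and
\[
\eta(\sigma):=(\sigma+I(S))\rho(S)-R(S).
\]
This function is continuous and tends to $\infty$ as $\sigma\to T$, because $\rho(S)\sim n/S$. If $\eta(0)\geq1$, choose $\sigma=0$. Otherwise, choose $\sigma$ with $\eta(\sigma)=1$. In both cases, $\eta:=\eta(\sigma)\geq1$ and $\sigma/\eta=\sigma$. Let $\lambda:=v(T)/\eta$, $\alpha:=(\sigma+I(S))/F(S)$ and
\[
\bar z(t):=\begin{cases}-\lambda\one,&t<\sigma,\\ \lambda e^{A(t-\sigma)}(\alpha b-\one),&t\geq\sigma.\end{cases}
\]
The last entry $\bar v$ equals $\lambda(\alpha g-R)(t-\sigma)$ for $t\geq\sigma$. By construction, $\int_0^T\bar v=0$ and $\bar v(T)=\lambda\eta=v(T)$. Using $\dot g=(\dot\rho+\rho^2)F$ and $R+a_1F=1$, we find
\begin{equation}\label{eq:slope}
\alpha\dot g+a_1g=(\sigma+I)\dot\rho+(\eta+1)\rho\qquad\text{at }S.
\end{equation}
The two parts of Lemma~\ref{lem:step} now yield
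\begin{equation}\label{eq:vbar}
\frac{\dot{\bar v}(T)}{v(T)}=\rho(S)+\sigma\dot\rho(S)+\frac{I(S)\dot\rho(S)+\rho(S)}{\eta}<\rho(S)+\sigma\dot\rho(S)\leq\rho(T).
\end{equation}

\emph{Step 3: Counting sign changes.} It remains to show that $\zeta:=z-\bar z$ satisfies $\dot\zeta_n(T)\leq0$. Before $\sigma$, we have $\dot\zeta=A\zeta+a_1\lambda b$. At $\sigma$, only the first entry jumps, and it jumps downwards. After $\sigma$, we have $\dot\zeta=A\zeta$. If $\sigma=0$, we read $\zeta(0-)$ as $z(0)+\lambda\one$. By \eqref{eq:entry} and Lemma~\ref{lem:open},
\[
\Sm[(1,\zeta)]\leq1\ \text{ before the jump},\qquad \Sm[(-1,\zeta)]\leq2\ \text{ on }[\sigma,T].
\]
Suppose that $\dot\zeta_n(T)>0$. As $\zeta_n(T)=0$, we then have $\zeta_{n-1}>0>\zeta_n$ just before $T$, so $\Sm[(-1,\zeta)]=2$ there. Since $\int_0^T\zeta_n=0$, there is also a $t_1\in(0,T)$ with $\zeta_n(t_1)>0$.

If $t_1<\sigma$, then $\zeta(t_1)\geq0$. Hence $\zeta(\sigma-)\geq0$ and $\Sm[(-1,\zeta(\sigma))]\leq1$. If $t_1\geq\sigma$, then $\Sm[(-1,\zeta(t_1))]$ is odd and therefore equals $1$. In both cases, Lemma~\ref{lem:open} gives $\Sm[(-1,\zeta)]\leq1$ near $T$, a contradiction. Thus $\dot v(T)\leq\dot{\bar v}(T)$, and \eqref{eq:vbar} completes the proof.
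\end{proof}

\begin{rem}
For the double integrator, which up to scaling is a limit of the plants \eqref{eq:G}, the output is a parabola on $[0,T]$. Both sides in Proposition~\ref{prop:exit} then equal $2/T$.
\end{rem}

\subsection{Orbital Stability}
We next use the second compound of the monodromy matrix, as in Muldowney's stability criterion \cite{muldowney}. Our test vector is $x\wedge z$. It corresponds to rescaling the orbit, a comparison that is classical for sublinear feedback (see \cite{cao}).

\begin{thm}\label{thm:stable}
Let $K\neq K_c$. For every slow self-oscillation of \eqref{eq:sys}, the Floquet multiplier $1$ is simple and all other multipliers lie in the open unit disc. In particular, its orbit is exponentially stable.
\end{thm}

\begin{proof}
Let $B(t):=\int_0^te^{As}b\,ds$ and $M:=-e^{AT}e^{A_K(L-T)}$. The monodromy matrix at time $T$ is $M^2$, and $M_{[2]}>0$ by Lemma~\ref{lem:closed}~i). Below, $x$, $z$ and $B$ are evaluated at $T$ unless an argument is shown. Integrating over $[T-L,T]$ and using the symmetry gives $x=Mx+KB$ and $z=Mz$. Therefore,
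\begin{equation}\label{eq:super}
x\wedge z=M_{[2]}(x\wedge z)+K\,B\wedge z .
\end{equation}
Since $z>0$, Theorem~\ref{thm:shape}~ii) says that $x_i/z_i$ decreases strictly in $i$. Thus $x\wedge z>0$.

Next, $B>0$, and we claim that $r_i:=z_i/B_i$ is non-decreasing. For $\gamma>0$, the signal $z(t)-\gamma B(t)$ solves $\dot\zeta=A\zeta-\gamma b$ on $[0,T]$. By Lemma~\ref{lem:open},
\[
\Sm[(-1,z-\gamma B)]\leq\Sm[(-1,z(0))]=2 .
\]
As $\gamma$ is arbitrary, there are no $i<j<l$ with $r_j<\min\{r_i,r_l\}$. Moreover, Proposition~\ref{prop:exit} gives
\[
\frac{z_{n-1}}{z_n}=1+\frac{\dot v(T)}{a_nv(T)}<1+\frac{\rho(T)}{a_n}=\frac{B_{n-1}}{B_n},
\]
that is, $r_{n-1}<r_n$. If $i$ were the largest index with $r_i>r_{i+1}$, we would get $r_{i+1}<\min\{r_i,r_n\}$. This proves the claim, so $B\wedge z$ is nonnegative and non-zero.

Multiplying \eqref{eq:super} by the positive left Perron vector of $M_{[2]}$ shows that $M_{[2]}$ has spectral radius less than $1$. Let $1,\mu_2,\dots,\mu_n$ be the eigenvalues of $M$, counted with multiplicity. Each $1\cdot\mu_i$ is an eigenvalue of $M_{[2]}$, so $|\mu_i|<1$. Exponential stability follows because the Poincar\'e map is $C^1$ by Lemma~\ref{lem:basic}~ii).
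\end{proof}

\subsection{Uniqueness and Almost Global Attraction}
Theorem~\ref{thm:stable} applies to \emph{all} slow self-oscillations. Two of them would have to be separated in $\cS$ by a solution that is attracted to neither, and this leads to our main result.

\begin{thm}\label{thm:main}
Consider \eqref{eq:sys} with $n\geq3$, $0\leq a_1\leq\dots\leq a_n$ and $a_2>0$.
\begin{enumerate}
\item If $K>K_c$, there is exactly one slow periodic orbit $\Gamma$. It is exponentially stable and has the shape described in Theorem~\ref{thm:shape}. Its basin of attraction is open, contains $\cS\setminus\{0\}$, and has a complement of Lebesgue measure zero. Every other non-constant periodic orbit has a Floquet multiplier outside the closed unit disc.
\item If $0<K<K_c$, the origin attracts $\cS$ and an open set of full Lebesgue measure.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:main}.

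\section{Examples -- Saturated Feedback Systems}\label{sec:ex}
\subsection{Servo with a Limited Actuator}
The plant $G(s)=2/(s(s+1)(s+2))$ is a standard illustration of the describing function method \cite{khalil}. The polynomial $s^3+3s^2+2s+2K$ gives $K_c=3$. By Theorem~\ref{thm:main}, almost all solutions converge to the same symmetric limit cycle whenever $K>3$. If any number of sensor or actuator lags is added, only the value of $K_c$ in this statement changes.

\subsection{Equal Lags}
For $G(s)=(s+1)^{-n}$, the eigenvalues of $A_K$ solve $(s+1)^n=-K$. Hence Theorem~\ref{thm:main}~i) applies exactly when
\[
K>K_c=\sec^n(\pi/n).
\]
This example also shows that uniqueness cannot be claimed among all periodic orbits. For $n\geq7$ and $K=\sec^n(3\pi/n)$, the matrix $A_K$ has a pair of imaginary eigenvalues, so the region $|y|<1$ contains a continuum of periodic orbits. By Theorem~\ref{thm:main}, all of them are unstable, and together they attract only a null set.

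\section{Conclusion}\label{sec:conc}
A chain of three or more lags under symmetrically saturated negative feedback has, above its critical gain, a single stable self-oscillation, which attracts almost every initial state. The convex contour condition of \cite{grussler} enters as a property of the oscillation itself. It controls the state on entering saturation, and the step response then controls the exit.

Our argument uses that the loop is open during saturation. It also uses the half-wave symmetry, most importantly in Step~1 of Proposition~\ref{prop:exit}. It therefore does not cover smooth sigmoids or unequal saturation limits. These cases, as well as dead time and discrete time, are left for future work.

\appendix

\section{Proof to Lemma~\ref{lem:basic}}\label{app:basic}
i) It suffices to show that the forward orbit of a bounded set is bounded. For $a_1>0$, this holds because $A$ is Hurwitz and the input is bounded. For $a_1=0$, we have $|z_1|\leq K$. The remaining lags are stable, so $z_2,\dots,z_n$ are uniformly bounded, and so is $x_1-y=\sum_{i\geq2}z_i/a_i$. Whenever $|x_1|$ exceeds this last bound, $x_1\dot x_1<0$. Hence $x$ is uniformly bounded.

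ii) The set of times with $y=1$ is null. Indeed, almost everywhere on it we obtain successively $\dot x_n=0$, $x_{n-1}=1$, $\dot x_{n-1}=0$, and so on, until $x=\one$ and $\dot x=0$. But $f(\one)\neq0$. The same holds for $y=-1$. Thus, as one initial state tends to another, their secant gain and the tangent gain of the first converge almost everywhere to the tangent gain of the second. By dominated convergence and Gronwall's inequality, the transition matrices converge as well.

iii) There is a $T_0$ such that each solution in $\cK$ has $|y|<1/2$ at some time in $[0,T_0-1]$. Otherwise, compactness gives a solution with, say, $y\geq1/2$ for all $t\geq0$. Then $\dot x_1\leq-a_1x_1-K/2$, so $\limsup x_1<0$ and $\limsup y<0$, a contradiction. As $\dot y$ is bounded on $\cK$, we have $|y|\leq3/4$ on an interval of uniform length. On this interval the tangent gain is $K$, and each secant gain is at least $K/(4+4\max_{\cK}|x_n|)$. \qed

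\section{Proof to Lemma~\ref{lem:closed}}\label{app:closed}
For two solutions of \eqref{eq:lin}, the vector $p=\zeta\wedge\tilde\zeta$ satisfies, with $p_{ii}:=0$,
\begin{align*}
\dot p_{ij}&=-(a_i+a_j)p_{ij}+a_jp_{i,j-1}+a_ip_{i-1,j},&&2\leq i<j,\\
\dot p_{1j}&=-(a_1+a_j)p_{1j}+a_jp_{1,j-1}+k\,p_{jn},&&2\leq j.
\end{align*}
The system matrix $Q(k)$ is Metzler and non-decreasing in $k$. It is irreducible for $k>0$: the pair $(1,2)$ feeds every pair, every pair feeds $(n-1,n)$, and $(n-1,n)$ feeds $(1,n-1)$, from which $(2,n)$ and then $(1,2)$ are reached. Comparison with the gain that equals $\delta$ on the given subinterval and $0$ elsewhere proves i). It also gives a uniform positive lower bound for the entries of $\Phi(T_0)_{[2]}$. As $\Phi(T_0)$ and its inverse are uniformly bounded, ii) follows.

The eigenvalues of $Q(K)$ are the pairwise sums of those of $A_K$. Its Perron root $\Lambda(K)$ is continuous and strictly increasing, with $\Lambda(0)=-a_1-a_2<0$. The characteristic polynomial $\prod_i(s+a_i)+Ka_2\cdots a_n$ of $A_K$ has no root in $[0,\infty)$. Let $\nu$ be a root of largest real part. If $\operatorname{Re}\nu<0$, then $\Lambda(K)<0$. Otherwise $\nu$ is non-real and $\Lambda(K)=2\operatorname{Re}\nu$. For large $K$, we have $\operatorname{Re}\nu>0$, since the root locus has asymptotes at the angles $\pm\pi/n$.

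So let $K_c$ be the zero of $\Lambda$. For $K>K_c$, the vector $\operatorname{Re}w\wedge\operatorname{Im}w$ is a left eigenvector of $Q(K)$ for $\Lambda(K)$. It is therefore positive, after conjugating $\nu$ and $w$ if necessary. The last claim is Proposition~\ref{prop:tp}~iii). \qed

\section{Proof to Lemma~\ref{lem:rolle}}\label{app:rolle}
Let $s<t$, $h_i(s)h_i(t)\leq0$ and $h_i(s)\neq h_i(t)$. Then $e^{r_it}h_i(t)-e^{r_is}h_i(s)$ has the sign of $h_i(t)-h_i(s)$, so $h_{i-1}$ takes this sign somewhere in $(s,t)$. This proves i).

For ii), let $t_0$ be the common zero and $P$ the period. Suppose that $h_2$ has $m$ sign changes in $(t_0,t_0+P)$, so that $\Sc[h_2]\leq m+1$. Since $h_2$ vanishes at both ends, $h_1$ has at least $m+1$ sign changes in this interval. Since $h_1$ also vanishes at both ends, $h_0$ has at least $m+2$. \qed

\section{Proof to Theorem~\ref{thm:shape}}\label{app:shape}
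Each signal $\zeta$ below is $2L$-periodic and satisfies $\dot\zeta_i=a_i(\zeta_{i-1}-\zeta_i)$ for $i\geq2$. By periodicity, $\zeta_i\equiv0$ implies $\zeta_n\equiv0$. If $\zeta_1$ is Lipschitz, we write $\zeta_0:=\dot\zeta_1+a_1\zeta_1$ for the input.

i) Let $\zeta\not\equiv0$ be a periodic solution of \eqref{eq:lin}. The zeros of $\zeta_n\in C^{n-1}$ cannot accumulate, as $\zeta$ would vanish at the limit point. Thus $\Sc[\zeta_0]=\Sc[-k\zeta_n]\leq\Sc[\zeta_n]<\infty$. By Lemma~\ref{lem:rolle}, all $\Sc[\zeta_i]$ are equal, and $(\zeta_n,\dot\zeta_n)$ never vanishes.

Apply this to $\zeta=z$ and to $\zeta=x(\cdot+\theta)-x$ with $0<\theta<2L$. It shows that $v$ has only simple zeros and that $(y,v)$ is a regular simple closed curve. By Hopf's Umlaufsatz, its tangent $(v,\dot v)$ makes exactly one turn. The tangent crosses the vertical axis precisely at the zeros of $v$, and always clockwise. So there are exactly two zeros.

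Averaging \eqref{eq:sys} over a period gives $\int(a_1y+K\sat y)=0$. Hence $y$ takes both signs, and the curve surrounds the origin. Its reflection through the origin does so too and encloses the same area, so the two curves meet. As $-x$ also solves \eqref{eq:sys}, the first paragraph yields $x(\cdot+\theta)+x\equiv0$ for some $\theta$. Then $2\theta$ is a period and $\theta$ is not, so $\theta=L$ modulo $2L$.

By i), $y$ is piecewise analytic with finitely many pieces per period. In ii) and iii), $(\alpha,\beta)\neq(0,0)$ is arbitrary. There $\zeta_n$ has finite cyclic variation, and $\zeta_n\not\equiv0$ because $y$ is periodic and non-constant. If $|y|\leq1$ throughout, then $\zeta_0=-K\zeta_n$ and the variation bounds below are immediate. Otherwise, each saturated interval contains exactly one extremum of $y$.

ii) Let $\zeta=\alpha x+\beta z$. Where $|y|<1$, we have $\zeta_0=-K\zeta_n$. On a saturated interval, $\zeta_0=-\alpha K\operatorname{sign}(y)$, which has the sign that $-\zeta_n$ takes at the extremum in this interval. Hence $\Sc[\zeta_0]\leq\Sc[\zeta_n]$. By Lemma~\ref{lem:rolle}, $\zeta_{i-1}$ and $\zeta_i$ have no common zero for $i\geq2$. As $(\alpha,\beta)$ is arbitrary, the continuous function
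\[
x_{i-1}z_i-x_iz_{i-1}=(\dot x_i^2-x_i\ddot x_i)/a_i
\]
never vanishes. Its integral over a period is $2\int\dot x_i^2/a_i\geq0$, so it is positive.

iii) Let $\zeta=\alpha z+\beta\dot z$. Now $\zeta_2,\dots,\zeta_n$ are Lipschitz, while $\zeta_1$ has jumps and is taken to be right-continuous. Let $(s,s')$ be a maximal interval with $|y|<1$, and let $m<s$ and $m'>s'$ be the adjacent extrema of $y$. The function $e^{a_1t}\zeta_1$ is constant inside the saturated intervals and has the derivative $-Ke^{a_1t}\zeta_n$ on $(s,s')$. Further:
\begin{itemize}
\item At $s$, $\zeta_1$ jumps by $-\beta Kv(s)$, which has the sign of $-\zeta_n(m)=-\beta\dot v(m)$.
\item At $s'$, $\zeta_1$ jumps by $\beta Kv(s')$, which has the sign of $-\zeta_n(m')=-\beta\dot v(m')$.
\end{itemize}
If $\zeta_1$ alternates in sign along a cyclic sequence of times, then so do the increments of $e^{a_1t}\zeta_1$ between them. The sign of each increment is attained by a jump or by the derivative at some point. Moving $s$ to $m$ and $s'$ to $m'$ preserves the order of these points, so $-\zeta_n$ alternates equally often. Thus $\Sc[\zeta_1]\leq\Sc[\zeta_n]$.

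By Lemma~\ref{lem:rolle}, $\zeta_{i-1}$ and $\zeta_i$ have no common zero for $i\geq3$. As in ii), it follows that $z_{i-1}\dot z_i-z_i\dot z_{i-1}=(\dot z_i^2-z_i\ddot z_i)/a_i$ is positive. \qed

\section{Proof to Lemma~\ref{lem:step}}\label{app:step}
i) Let $h$ be the impulse response of $\prod_{i=1}^N(s+r_i)^{-1}$ with $N\geq2$ and real $r_i$. We show that
\begin{equation}\label{eq:logh}
(\log h)''\leq0\quad\text{and}\quad(\log h)'''\geq0\qquad\text{on }(0,\infty).
\end{equation}
Both $g$ and $F$ are positive multiples of such functions, and $\rho=(\log F)'$. So \eqref{eq:logh} proves i), and it also shows that $g$ is log-concave. By continuity, we may assume that $r_1<\dots<r_N$.

Write $h(t)=e_N^{\mathsf T}e^{Jt}e_1$, where $J$ is lower bidiagonal with diagonal $-r_i$ and subdiagonal $1$. Let $\tau_0:=1$ and
\[
\tau_j:=(-1)^{j(j-1)/2}\det\big(h^{(p+q)}\big)_{p,q=0}^{j-1},\qquad j\in(1:N).
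\]
The Hankel matrix factors through the observability and controllability matrices, which here are triangular up to the order of the rows. Hence $\tau_j$ is the minor of $e^{Jt}$ with rows $(N-j+1:N)$ and columns $(1:j)$. The generator of $(e^{Jt})_{[j]}$ is Metzler, and its non-zero off-diagonal entries correspond to raising one index by one. Therefore $\tau_j>0$ for $t>0$, and $\tau_j$ vanishes at $0$ to the order $j(N-j)$ exactly.

If $h=\sum_i\kappa_ie^{-r_it}$, then the Cauchy--Binet formula writes $\tau_j$ as a sum of exponentials. The slowest of them, $e^{-(r_1+\dots+r_j)t}$, has the non-zero coefficient $\pm\kappa_1\cdots\kappa_j\prod_{i<l\leq j}(r_i-r_l)^2$.

Dodgson's identity gives the classical Toda equations
\[
u_j:=-(\log\tau_j)''=\frac{\tau_{j+1}\tau_{j-1}}{\tau_j^2}>0,\qquad(\log u_j)''=2u_j-u_{j-1}-u_{j+1},\qquad j\in(1:N-1),
\]
with $u_0=u_N=0$. Put $\omega_j:=u_j'/u_j$. By the above asymptotics, $\omega_j\to-\infty$ as $t\to0$, and $\omega_j\to r_j-r_{j+1}<0$ as $t\to\infty$.

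Suppose that some $\omega_j$ is positive somewhere. Then $\sum_j\max\{\omega_j,0\}$ attains a positive maximum at some $t_0$. With $\mathcal J:=\{j:\omega_j(t_0)>0\}$, the smooth function $\sum_{j\in\mathcal J}\omega_j$ also has a maximum at $t_0$. However, each maximal block $(p:q)$ of $\mathcal J$ satisfies
\[
\sum_{j=p}^q\omega_j''=(u_p'-u_{p-1}')+(u_q'-u_{q+1}')>0\qquad\text{at }t_0,
\]
a contradiction. Thus $u_1>0$ and $u_1'\leq0$, which is \eqref{eq:logh}.

ii) Fix $S>0$, and set $\alpha:=I(S)/F(S)$ and $\beta:=a_1/\alpha$. Since $g=ce^{At}b<ce^{At}\one=R$, we have $\alpha>1$. Hence $\beta\leq a_i$ for all $i$, and $\beta<a_n$.

Let $g_i(t):=\int_0^te^{-a_is}g(t-s)\,ds$. From $-G'=G\sum_i(s+a_i)^{-1}$ we get $tg=\sum_ig_i$. Differentiating this identity yields
\[
m(t):=t\Big(\frac{\dot g(t)}{g(t)}+\beta\Big)=n-1-\sum_{i=1}^n(a_i-\beta)\frac{g_i(t)}{g(t)} .
\]
By log-concavity, $g(t-s)/g(t)$ is non-decreasing in $t$. So each $g_i/g$ increases strictly, and $m$ decreases strictly.

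The function $\phi:=\alpha g-R$ satisfies $\int_0^S\phi=0$ and $t\dot\phi=\alpha mg$. Therefore,
\[
S\phi(S)=\int_0^St\dot\phi\,dt>\alpha m(S)F(S)=\frac{S\dot\phi(S)}{\rho(S)} .
\]
The algebraic identity \eqref{eq:slope} with $\sigma=0$ reads $\dot\phi=I\dot\rho+(\phi+1)\rho$ at $S$. Thus $I\dot\rho+\rho=\dot\phi-\rho\phi<0$ at $S$. \qed

\section{Proof to Theorem~\ref{thm:main}}\label{app:main}
Steps 2 and 4 adapt ideas from the theory of cones of rank two \cite{mps,sanchez,feng}. We give them in full, because the saturation is neither smooth nor strictly monotone. Let $\pi u:=(u_1,u_2)$, and note that $\pi u\neq0$ for $u\in\cC^\circ$.

\emph{Step 1: For $K>K_c$, solutions in $\cS\setminus\{0\}$ stay away from the origin.} By Lemma~\ref{lem:closed}~iii), $V(t):=|wf(x(t))|$ is at least a positive multiple of $\|f(x(t))\|$. The solution is bounded and $f$ vanishes only at $0$. So there is an $\varepsilon>0$ such that $V<\varepsilon$ implies $|y|<1$, and then $\dot V=(\operatorname{Re}\nu)V$. Hence $V(t)\geq\min\{\varepsilon,V(0)\}>0$.

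\emph{Step 2: If $\Omega\subset\cS\setminus\{0\}$ is the $\omega$-limit set of a solution, then it is a slow periodic orbit.} By Theorem~\ref{thm:stable}, it suffices to show that $\Omega$ contains a periodic orbit. Suppose that it does not. Then
\[
d_\theta(x):=(\varphi_\theta x-x)/\theta\quad(\theta>0),\qquad d_0(x):=f(x),
\]
is continuous and non-zero on $[0,\infty)\times\Omega$. The set $\Theta:=\{\theta\geq0:d_\theta(\Omega)\subset\cC\}$ is closed and contains $0$. Take $T_0$ and $\cM$ for $\cK=\Omega$. We have $\varphi_{T_0}\Omega=\Omega$ and $d_\theta(\varphi_{T_0}x)\in\cM d_\theta(x)$. So for $\theta\in\Theta$, the compact set $d_\theta(\Omega)$ lies in $\cC^\circ$. Thus $\Theta$ is also open, and $\Theta=[0,\infty)$.

Let $\Omega_0\subset\Omega$ be a minimal set. Each of its orbits is dense, so all differences of points of $\Omega_0$ lie in $\cC$. By invariance they lie in $\cM\cC$, whose unit vectors form a compact subset of $\cC^\circ$. Hence $\pi$ is injective on $\Omega_0$ with a Lipschitz inverse. The field $\pi\circ f\circ\pi^{-1}$ has no zero on $\pi\Omega_0$ and extends to a Lipschitz field on $\R^2$. By the planar Poincar\'e--Bendixson theorem, $\pi\Omega_0$ contains a periodic orbit. Then so does $\Omega_0$, a contradiction.

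\emph{Step 3: Connectedness.} In the linear coordinates $(y,z_2,\dots,z_n)$, where $z_i=f_i(x)$, we have
\[
f_1(x)=-a_1\Big(y+\sum_{i\geq2}z_i/a_i\Big)-K\sat(y).
\]
This is non-increasing in $y$ and has a unique zero $y_0$, which depends continuously on $z_2,\dots,z_n$. The map $x\mapsto(y_0-y,z_2,\dots,z_n)$ is a homeomorphism of $\R^n$ that fixes $0$ and has the sign pattern of $f(x)$. It therefore maps $\cS$ onto $\cC$. The cone $\cC$ is a cyclic chain of closed orthants in which neighbours share a facet. Hence both $\cS$ and $\cS\setminus\{0\}$ are connected.

For $K>K_c$, Steps 1 and 2 show that $\cS\setminus\{0\}$ is covered by the basins of the slow periodic orbits. These basins are disjoint, and they are open by Theorem~\ref{thm:stable}. So there is exactly one slow orbit $\Gamma$, and it attracts $\cS\setminus\{0\}$. For $K<K_c$, the set $\cS$ is covered by these basins together with the open basin of the origin. So the origin attracts $\cS$.

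\emph{Step 4: The exceptional set is null.} Let $\cN$ be the complement of the basin found in Step 3, with the origin removed. Orbits in $\cN$ never enter $\cS$. Fix a closed ball, a compact forward invariant set $\cK$ containing it, and the corresponding $T_0$ and $\cM$. Fix also a plane $E$ with an orthonormal basis whose wedge product $p$ is positive. For $x\in\cK$ and $j\geq0$, put
\[
x^j:=\varphi_{jT_0}x,\qquad\Phi_j:=D\varphi_{jT_0}(x),\qquad z^j:=f(x^j)=\Phi_jz^0,\qquad p^j:=(\Phi_j)_{[2]}\,p .
\]
By compactness of $\cM$, the entries of $p^j/\|p^j\|$ have a uniform positive lower bound. By Proposition~\ref{prop:tp}~iii), the unit vectors of all planes $\Phi_jE$ then lie in one compact subset of $\cC^\circ$.

We claim that $\|p^j\|$ grows exponentially for each $x\in\cN\cap\cK$. Below, the constants $C_i>0$ may depend on $x$. Since $z^j\notin\cC$, we have $\operatorname{dist}(z^j,\Phi_jE)\geq C_1\|z^j\|$. Let $u\in E$ be any unit vector, and complete it to an orthonormal basis with $u\wedge\tilde u=p$. For a small $\varepsilon>0$ independent of $u$, the vector $(u+\varepsilon z^0)\wedge\tilde u$ lies between $p/2$ and $2p$. By Birkhoff's theorem \cite{birkhoff}, a compact set of positive matrices contracts Hilbert's projective metric by a common factor $\vartheta\in(0,1)$. Applied to the second compounds of $\cM$, this gives
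\[
\varepsilon C_1\|z^j\|\leq\operatorname{dist}\big(\Phi_j(u+\varepsilon z^0),\Phi_jE\big)\leq C_2\vartheta^j\big(\|\Phi_ju\|+\varepsilon\|z^j\|\big).
\]
Hence $\|\Phi_ju\|\geq C_3\vartheta^{-j}\|z^j\|$ for all $j$ and all unit vectors $u\in E$. As $\|p^j\|$ is the factor by which $\Phi_j$ expands area on $E$,
\begin{equation}\label{eq:area}
\|p^j\|\geq C_3^2\vartheta^{-2j}\|z^j\|^2 .
\end{equation}

For $K<K_c$, the orbit avoids a neighbourhood of the origin. Then $\|z^j\|$ is bounded below, and the claim follows. For $K>K_c$, let $U$ be a neighbourhood of the origin from which $|y|<1$ holds up to time $T_0$. Given $j\geq1$, let $i<j$ be the last index with $x^i\notin U$, or $i=0$ if there is none. By \eqref{eq:area}, $\|p^i\|\geq C_4\vartheta^{-2i}$. From index $i+1$ to $j$, the tangent gain equals $K$. Pairing with the positive left Perron vector of $Q(K)$ from Appendix~\ref{app:closed} gives
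\[
\|p^j\|\geq C_5\,e^{\Lambda(K)(j-i)T_0}\|p^i\| .
\]
Since $\Lambda(K)>0$, the claim follows in this case too.

Now let $\Delta$ be the intersection of the ball with a translate of $E$. Differences of distinct points of $\Delta$ lie in $\cC$, so their images at time $jT_0$, $j\geq1$, differ by vectors in $\cC^\circ$. Thus $\pi\circ\varphi_{jT_0}$ is injective on $\Delta$, and its Jacobian is the entry $p^j_{12}>0$. By the area formula,
\[
\int_\Delta p^j_{12}\leq\operatorname{area}(\pi\cK)\qquad\text{for all }j\geq1 .
\]
On $\Delta\cap\cN$ the integrand tends to infinity, so this set has area zero by Fatou's lemma. By Fubini's theorem, and since the ball was arbitrary, $\cN$ is null.

Finally, let $K>K_c$. Every non-constant periodic orbit other than $\Gamma$ lies in $\cN$. The exponential growth of $p^j$ along it shows that it has a Floquet multiplier of modulus greater than one. \qed

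\end{document}
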